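# Host Profit Maximization with Strategic Merchants: The Exact Price of a Performance Bonus

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the host profit maximization problem of Chang et al., each merchant names a price and an adoption threshold. Adoptions beyond the threshold earn the host a bonus, at a fraction $\rho$ of that price. We ask what this bonus costs when merchants choose their proposals strategically. We assume that merchants value adoptions up to a goal, that shortfalls are charged pro rata, and that the host optimizes exactly and may randomize over seed allocations.

Suppose the network has at most $\kappa$ times as many users as any goal. We give a lower bound on the welfare of every Bayes–Nash equilibrium, in terms of an explicit $q$-series. For integer $\kappa$, it is attained at every cost-to-value ratio below 1. With free seeds and $h$ merchants, the price of anarchy is $e/(e-1)$ for $\rho=0$. For every fixed $0<\rho<1$, it is

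$$(1+o(1))\;\frac{h}{\sqrt{\rho}}\,\exp\!\Big(-\sqrt{2\ln(1/\rho)\ln h}\Big)=h^{1-o(1)},$$

even with independent private values. Capping the bonus at any multiple of the threshold restores a guarantee independent of market size, provided merchants may name arbitrary positive thresholds.

## 1 INTRODUCTION

Influence maximization [2] selects seed users so that a product spreads widely. In practice, a *host* owns the network, keeps it secret, and sells adoptions to competing merchants. Chang et al. [1] model this market with a contract that penalizes the host for missing a merchant's threshold and rewards it for exceeding the threshold. In their experiments the host's profit rises with the reward ratio [1, Figure 10].

**Strategic Proposals.** Those experiments hold the proposals fixed, although merchants write them. A merchant that knows about the bonus will adjust its price and threshold. We ask: *how much of the market's value survives the bonus once merchants respond to it?*

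**Why a Bonus Can Backfire.** The bonus lets the host sell a merchant the entire network at a discount. A merchant that quotes a high price secures its goal when adoptions are scarce, but is billed for unwanted adoptions when they are cheap. Since it cannot tell which case holds, it quotes less. Under a uniform prior on seed costs, this already lowers both the host's profit and the merchant's utility (Example 1).

**Analysis and Remedies.** The risk of quoting $p$ is governed by what the merchant would obtain at price $\rho p$, which is in turn governed by $\rho^2p$, and so on. We sum this recursion and build equilibria in which all its inequalities are equalities. The resulting guarantee is exact, and it shows which changes to the contract help.

**Contributions and Roadmap.**

- We define the proposal game for a host that may randomize, and explain why we allow randomization (§2).
- We determine the worst-case equilibrium welfare for every $\rho\in[0,1)$, integer $\kappa$, and cost-to-value ratio below 1 (§3.1–3.2).
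- For free seeds and fixed $\rho\in(0,1)$, we find the price of anarchy up to a factor $1+o(1)$ in the number of merchants (§3.3).
- We prove guarantees independent of market size for pure equilibria without uncertainty, for capped bonuses, and for merchants that value extra adoptions (§4).
- We give numerical values (§5), discuss earlier work (§6), and list open questions (§7).

## 2 PRELIMINARIES

We use the definitions of [1] but none of its theorems.

### 2.1 The Propagation Model and the Host

A network has $n$ users, each with a nonnegative seeding cost. An *allocation* gives disjoint seed sets to $h$ merchants. In the Dynamic State Switching (DSS) model [1], users are activated as in the linear threshold model [2], regardless of product. A newly active user adopts the product with the largest weight among its active in-neighbors. It may later switch to a product with both a larger weight and a higher quoted price. Hence the expected number of adopters is the linear threshold spread $\sigma(S)$ of the union $S$ of the seed sets.

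A *plan* is a distribution over allocations, such as a rotation over repeated runs of a campaign. Write $x_i$ for merchant $i$'s expected number of adoptions. Let $K$ be the lower convex envelope, on $[0,n]$, of the points $(\sigma(S),\mathrm{cost}(S))$. It is convex, piecewise linear and nondecreasing, with $K(0)=0$.

**Lemma 1.** *For $x\ge0$ with $X=\sum_i x_i\le n$, the cheapest plan delivering $x$ costs $K(X)$.*

*Proof.* Jensen's inequality gives the lower bound. For $X>0$, draw $S$ from a distribution attaining $K(X)$, and give all of $S$ to merchant $i$ with probability $x_i/X$. □

### 2.2 Problem Definition

**Definition 1 (Proposal).** A proposal $(p,I)$ consists of a price $p\ge0$ and a real threshold $I>0$. Its payment for $x$ adoptions is

$$R(x)=p\min\{x,I\}+\rho p\,(x-I)^+,\qquad 0\le\rho<1 .$$

This is the revenue function of [1] with budget $pI$, reward ratio $\gamma_r=\rho$, and the default penalty ratio $\gamma_p=1$.

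**Definition 2 (Proposal game).** Merchant $i$ has a type $(v_i,d_i)$, with $v_i\ge0$ and goal $0<d_i\le n$. Its value for $x$ adoptions is $V_i(x)=v_i\min\{x,d_i\}$.

The types, network and costs are drawn from an arbitrary joint prior with finite expected values and costs. Each merchant sees only its type and submits a proposal. The host then chooses a plan maximizing its profit

$$P=\sum_i R_i(x_i)-K\Big(\sum_i x_i\Big),$$

using a tie-breaking rule that is part of the instance. A merchant's utility is its value minus its payment.

*Equilibrium* means Bayes–Nash equilibrium. Let $u_i\ge0$ be merchant $i$'s equilibrium utility given its type, and let $U=\sum_i\mathbb E[u_i]$. The *welfare* is $W=U+\mathbb E[P]$.

A *benchmark* is any rule that chooses a plan $x^*$ knowing the whole realized instance. Its expected total value is $V^*$ and its expected cost is $C^*$. The *price of anarchy* of a class of instances is the supremum, over its equilibria, of optimal welfare divided by $W$. An instance has *overshoot at most $\kappa$* if $n\le\kappa d_i$ always holds for all $i$.

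### 2.3 Problem Characteristics

Fix the realized instance and the proposals. For $y\in[0,n]$, let $D_i(y)$ be the host's best profit when it must deliver $y$ adoptions to merchant $i$ for free. Put $k_i(y)=D_i(0)-D_i(y)$.

By Lemma 1, $D_i$ is the value of a parametric linear program. So $k_i$ is convex, piecewise linear and nondecreasing, with $k_i(0)=0$. It does not depend on $i$'s proposal, and the host's choice $x_i$ maximizes $R_i-k_i$.

Let $s_i(p)$ be the total length of the pieces of $k_i$ with slope at most $p$. This *residual supply* is nondecreasing and right-continuous, and

$$k_i(y)=\int_0^\infty (y-s_i(p))^+\,dp. \tag{1}$$

**Lemma 2.** *For every feasible $x^*$ with total $X^*$, we have $\sum_i k_i(x_i^*)\le P+K(X^*)$.*

*Proof.* Assume $X^*>0$. Since $D_i(0)\le P$ and $D_i(X^*)\ge-K(X^*)$, we have $k_i(X^*)\le P+K(X^*)$. Convexity gives $k_i(x_i^*)\le (x_i^*/X^*)\,k_i(X^*)$. Sum over $i$. □

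**Lemma 3.** *Let a merchant of type $(1,d)$, with $n=\kappa d$, face $k(y)=Qy$. Suppose $Q\ge0$ has a distribution function $F$ that is continuous on $[0,\infty)$, so that an atom at $0$ is allowed. Put*

$$\psi(p)=(1-p)F(p)-\rho(\kappa-1)\,p\,F(\rho p).$$

*For $p>0$, the proposal $(p,d)$ earns $d\psi(p)$. No proposal earns more than $d\sup_{p\ge0}\psi(p)$.*

*Proof.* Price $0$ obtains adoptions only if $Q=0$, so it earns at most $d\psi(0)$. Let $p>0$ and, without loss of generality, $I\le n$.

Suppose $\rho>0$. Almost surely the merchant receives $n$ if $Q<\rho p$, receives $I$ if $\rho p<Q<p$, and otherwise receives nothing. Its utility is

$$g(I)=\big(F(p)-F(\rho p)\big)\big(\min\{I,d\}-pI\big)+F(\rho p)\big(d-pI-\rho p(n-I)\big).$$

For $\rho=0$, this is an upper bound that is exact at $I=d$.

The function $g$ is affine on $[0,d]$ and nonincreasing on $[d,n]$. Finally, $g(d)=d\psi(p)$ and $g(0)=d(1-\kappa\rho p)F(\rho p)\le d\psi(\rho p)$. □

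**Example 1.** Take one merchant of type $(1,d)$ and $n=\kappa d$ isolated users. All users have the same cost $Q$, uniform on $[0,1]$. Put $\Delta=1+\rho^2(\kappa-1)$. Then $\psi(p)=p-\Delta p^2$ on $[0,1]$, so the proposal $(1/(2\Delta),d)$ is optimal. The merchant earns $d/(4\Delta)$, and the host earns

$$\frac{dp^2}{2}+\frac{(\kappa-1)d(\rho p)^2}{2}=\frac{d}{8\Delta}.$$

The bonus thus divides both parties' earnings by $\Delta$. For $\rho=0.3$ and $\kappa=10$, the host loses about 45% of its profit.

Without randomization, DSS can cause a large loss unrelated to the bonus. This is why we allow plans.

**Theorem 1 (Fixed allocations).** *Suppose the host must choose a single allocation. For $h\ge2$ and any $\alpha>1/h$, the bound $W\ge\alpha V^*-C^*$ fails at some pure equilibrium, even with $\rho=0$ and no uncertainty.*

The proof is in Appendix A.

## 3 THE PRICE OF THE BONUS

For $0\le t<1$, define

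$$\Phi_\kappa(t)=\sum_{j\ge0}\frac{\rho^{j(j+1)/2}\,\big((\kappa-1)t\big)^j}{(1-t)(1-\rho t)\cdots(1-\rho^jt)},\qquad A(t)=\int_0^t\Phi_\kappa(r)\,dr .$$

Comparing terms shows that

$$(1-t)\,\Phi_\kappa(t)=1+\rho(\kappa-1)\,t\,\Phi_\kappa(\rho t). \tag{2}$$

Since $\Phi_\kappa(t)\ge1/(1-t)$, there is a unique $\lambda=\lambda(\rho,\kappa)\in(0,1)$ with $A(\lambda)=1$. For $\rho=0$, we get $\lambda=1-1/e$ regardless of $\kappa$.

### 3.1 The Welfare Guarantee

**Theorem 2 (Guarantee).** *If the overshoot is at most $\kappa$, then every equilibrium and every benchmark satisfy*

$$W\ \ge\ \frac{\tau V^*-C^*}{A(\tau)}\qquad\text{for all }\tau\in[\lambda,1). \tag{3}$$

*In particular, $W\ge\lambda V^*-C^*$.*

The main step bounds the supply that can be available to a merchant with a given equilibrium utility.

**Lemma 4.** *Condition on a merchant's type $(v,d)$, where $v>0$ and $n\le\kappa d$. Let $u$ be its equilibrium utility. Then, for $0\le t<1$,*

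$$f(t):=v\,\mathbb E\big[\min\{d,s(tv)\}\big]\ \le\ \Phi_\kappa(t)\,u .$$

*Proof.* Let the merchant deviate to $(t'v,d)$ with $t<t'<1$, and receive $x$.

If $x<d$, the slope of $k$ to the right of $x$ is at least $t'v$, so $s(tv)\le x$. Hence, in all cases,

$$\min\{x,d\}\ge\min\{d,s(tv)\}.$$

If $x>d$, the slope of $k$ to the left of $x$ is at most $\rho t'v$, so $s(\rho t'v)\ge x>d$. Hence, in all cases,

$$(x-d)^+\le(\kappa-1)\min\{d,s(\rho t'v)\}.$$

The deviation earns $(1-t')v\min\{x,d\}-\rho t'v(x-d)^+$, whose expectation is at most $u$. Letting $t'\downarrow t$ and using right-continuity gives

$$(1-t)f(t)\le u+\rho(\kappa-1)\,t\,f(\rho t).$$

Apply this at $t,\rho t,\dots,\rho^{J-1}t$. The coefficient of $u$ becomes the sum of the first $J$ terms of $\Phi_\kappa(t)$. The remainder is at most

$$vd\;\frac{\rho^{J(J+1)/2}((\kappa-1)t)^J}{(1-t)\cdots(1-\rho^{J-1}t)},$$

which tends to $0$. □

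*Proof of Theorem 2.* Put $y_i=\min\{x_i^*,d_i\}$. Integrate Lemma 4 over $[0,\tau]$ and use (1). Conditionally on $i$'s type,

$$A(\tau)u_i\ \ge\ \mathbb E\int_0^{\tau v_i}\min\{y_i,s_i(p)\}\,dp\ \ge\ \mathbb E\big[\tau V_i(x_i^*)-k_i(x_i^*)\big].$$

This also holds when $v_i=0$. Sum over merchants, take expectations, and apply Lemma 2:

$$A(\tau)\,U+\mathbb E[P]\ \ge\ \tau V^*-C^* .$$

Since $A(\tau)\ge1$ and $P\ge0$, the left side is at most $A(\tau)W$. □

### 3.2 Tightness

**Theorem 3 (Exactness).** *Let $\rho\in[0,1)$, let $\kappa\ge1$ be an integer, and let $c\in[0,1)$. There are an instance with $\kappa+2$ merchants and overshoot at most $\kappa$, and a pure equilibrium of it, such that:*

- *the optimal benchmark has $C^*=cV^*$;*
- *equality holds in (3) for some $\tau$.*

*In particular, with free seeds and overshoot at most $\kappa$, the price of anarchy is exactly $1/\lambda(\rho,\kappa)$.*

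*Proof.* Fix $\tau\in[\lambda,1)$ and $\beta\in[0,1]$. Draw $Q\in[0,\tau]$ with distribution function

$$F(t)=\Phi_\kappa(\min\{t,\tau\})/\Phi_\kappa(\tau).$$

Its mean is $m(\tau)=\tau-A(\tau)/\Phi_\kappa(\tau)$.

The network has $n=\kappa d$ isolated users. There are $\kappa$ *small* merchants of type $(1,d)$ and two *large* merchants with goal $n$. Independently of $Q$, one of two cases occurs:

- With probability $\beta$, every user costs $Q$ and both large merchants have value $0$.
- Otherwise, seeds are free and both large merchants have value $Q$.

Each small merchant proposes $(0,d)$. Each large merchant proposes its own value as the price, with threshold $n$. When $Q=0$ all plans earn zero, and the host breaks the tie efficiently by giving $d$ to each small merchant.

*This is an equilibrium.* A large merchant of value $0$ cannot gain. A large merchant of value $\theta>0$ faces $k(y)=\theta y$. It must therefore pay at least $\theta$ per adoption, and cannot gain either.

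A small merchant earns $dF(0)$ and faces $k(y)=Qy$ in both cases. By (2), $\psi(p)=F(0)$ on $[0,\tau]$. Beyond $\tau$, the function $\psi$ decreases. Lemma 3 therefore excludes every profitable deviation.

*Its welfare meets the bound.* Since $Q<1$, the optimum serves all small merchants. Thus

$$V^*=n,\qquad C^*=\beta m(\tau)\,n,\qquad W=\Big(\frac1{\Phi_\kappa(\tau)}+(1-\beta)m(\tau)\Big)n .$$

For $\tau=\lambda$, this gives $W=\lambda V^*-C^*$. Varying $\beta$ covers all $c\in[0,m(\lambda)]$.

For $\beta=1$, it gives $W=(\tau V^*-C^*)/A(\tau)$. The function $m$ is continuous. Also $m(\tau)\to1$ as $\tau\to1$, since $F(t)\to0$ for every $t<1$. Varying $\tau$ therefore covers all $c\in[m(\lambda),1)$. □

### 3.3 Large Markets

The large merchants above have correlated values. Asymptotically this is unnecessary. With free seeds, the restriction on goals can also be dropped. For $0<\rho<1$, put

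$$L=\ln(1/\rho),\qquad \ell(\kappa)=\frac{\sqrt\rho}{\kappa}\,e^{\sqrt{2L\ln\kappa}} .$$

**Theorem 4 (Asymptotics).** *Fix $0<\rho<1$.*

1. *As the integer $\kappa$ tends to infinity, $\lambda(\rho,\kappa)=(1+o(1))\,\ell(\kappa)$.*
2. *With free seeds, $h$ merchants and arbitrary goals, the price of anarchy is $(1+o(1))/\ell(h)$. The lower bound holds on any fixed, publicly known network, with independent types and pure strategies.*

The proof is in Appendix B. For comparison, when $\rho=0$ the function $\Phi_\kappa$ does not depend on $\kappa$. The proofs above then give exactly $e/(e-1)$ for free seeds, arbitrary goals and $h\ge3$.

## 4 WHEN THE BONUS IS SAFE

The loss in §3 combines uncertainty, unlimited delivery, and adoptions that merchants do not want. We remove each in turn. The results of this section need no bound on the overshoot.

### 4.1 No Uncertainty

**Theorem 5.** *If the prior is a point mass, every pure equilibrium satisfies $W\ge(1-1/e)V^*-C^*$, for every $\rho<1$.*

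*Proof.* Each merchant knows its function $k$. Given $p\in[0,v)$, let $q$ be the smaller of $p$ and the left slope of $k$ at $d$. Then $\min\{d,s(q)\}=\min\{d,s(p)\}$.

Consider the deviation $(q',d)$ as $q'\downarrow q$. If $q>0$, then eventually $\rho q'<q$, so nothing beyond $d$ is delivered. If $q=0$, the bonus is at most $\rho q'n\to0$. In both cases $u\ge(v-p)\min\{d,s(p)\}$.

This is the conclusion of Lemma 4 for $\rho=0$, so the proof of Theorem 2 applies. □

### 4.2 Capped Bonuses and Valued Excess

**Theorem 6.** *Let $0<\rho<1$. Every equilibrium satisfies*

$$W\ge\frac{1-1/e}{M}\,V^*-C^*$$

*in each of the following variants of the game.*

1. *The bonus is paid only on adoptions up to $\chi I$, for a fixed $\chi\ge1$. Here $M=\min\{1/\rho,\ 1+\rho(\chi-1)\}$.*
2. *The bonus is uncapped, but $V_i(x)=v_i\big(\min\{x,d_i\}+\nu(x-d_i)^+\big)$ for a fixed $0<\nu\le\rho$. Here $M=\rho/\nu$.*

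*In the second variant, if $\nu<\rho$, no coefficient of $V^*$ larger than $\nu/\rho$ is valid for all $n$.*

The proof is in Appendix C. Even a very large cap helps, because a merchant can name the threshold $d/\chi$, so that the bonus expires exactly at its true goal.

## 5 NUMERICAL ILLUSTRATION

We report no experiments. Table 1 evaluates our formulas at the default reward ratio of [1]. The default setting there has five merchants and thresholds down to about $n/10$. Reading those thresholds as goals gives $\kappa=10$.

**Table 1: Values at $\rho=0.3$, rounded. The values of $\lambda$ are obtained by quadrature.**

| Overshoot $\kappa$ | 2 | 5 | 10 | 100 |
|---|---|---|---|---|
| Exact coefficient $\lambda$ (0.63 without a bonus) | 0.59 | 0.50 | 0.42 | 0.15 |
| Share of host profit retained in Example 1 | 0.92 | 0.74 | 0.55 | 0.10 |

A cap at twice the threshold guarantees a coefficient above $0.48$ for every $\kappa$.

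## 6 RELATED WORK

**Viral Marketing.** Work on hosts usually takes advertisers' demands as given [1, 3, 4, 5]. Aslay et al. [3] treat over-delivery as a free service that the host wants to avoid. Guarantees that separate value from cost appear in [1, 6]. Borodin et al. [7] design randomized strategyproof mechanisms for advertisers that report numbers of seeds. Their *mechanism indifference* is the property behind Lemma 1.

**Efficiency of Auctions.** With $\rho=0$ and free seeds, our game is a pay-as-bid auction with price–quantity bids. Building on the smoothness framework [8], de Keijzer et al. [9] prove an $e/(e-1)$ bound for independent submodular bidders. They also show that pure equilibria under complete information are efficient. For single-item first-price auctions, $e/(e-1)$ is tight with correlated values [10], and the exact efficiency with independent values is $1-1/e^2$ [12].

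Our use of a deviation inequality together with Lemma 2 follows the value and revenue covering method [11]. Recovering types from a bid distribution, as in Appendix B, follows [16]. What the bonus adds is the link between the prices $p$ and $\rho p$, which produces (2). Pycia and Woodward [15] study the benefits of transparent supply in pay-as-bid auctions.

**Restricted Bids.** Dütting et al. [13] study welfare when bids cannot express valuations. The argument for Theorem 6 uses the standard idea of bidding a scaled approximation of one's value [8, 13].

The closest lower bound we know is due to Feng, Lucier and Slivkins [14, Proposition 7.3]. They obtain a linear Bayesian price of anarchy for budget-constrained advertisers that can report values but not budgets. Their example also has many small agents and two large ones. Our merchants have no hard budgets and do report a quantity. We determine how the loss depends on the price charged beyond that quantity, with matching bounds.

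## 7 CONCLUSION

When merchants choose their proposals under uncertainty, any fixed, positive, uncapped bonus ratio raises the price of anarchy with free seeds from a constant to nearly the number of merchants. We determined this loss exactly for integer overshoot bounds and asymptotically in the number of merchants. A cap on the bonus removes the dependence on market size.

We leave three cases open: penalty ratios other than 1, hosts that optimize only approximately, and mixed equilibria under complete information.

## APPENDIX

### A PROOF OF THEOREM 1

Take an integer $d\ge4h$ and put $m=\lceil\log_{3/2}d\rceil$. Create a path $a_0\to\dots\to a_{m-1}$ with weights 1. For each merchant $i$, add:

- a path $b_{i,0}\to\dots\to b_{i,m}$ with weights $2/3$;
- edges $a_{j-1}\to b_{i,j}$ of weight $1/3$, for $1\le j\le m$;
- $d$ leaves, each reached from $b_{i,m}$ with weight 1.

The users $b_{i,0}$ are free, and all others cost $d+4h^2$. The free users together have spread

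$$\phi=h\Big(\sum_{j=0}^m(2/3)^j+(2/3)^md\Big)\le4h .$$

Every merchant has type $(1,d)$ and proposes $(1,\phi)$. Total revenue is at most $h\phi\le4h^2$, so the host uses only free seeds. It earns $\phi$, all utilities are zero, and $W=\phi$.

Suppose a merchant deviates and receives $x$. If the host now uses a costly seed, its profit is still nonnegative, so the deviator pays more than $d$. Otherwise the other merchants pay at most $\phi-x$. The host could earn $\phi$ from one of them alone, so the deviator pays at least $x$. Neither case is profitable.

The benchmark seeds $a_0$ for any merchant and $b_{i,0}$ for merchant $i$. Both in-neighbors of $b_{i,j}$ become active at time $j-1$. So $b_{i,j}$ adopts product $i$ at time $j$ and never switches. Thus $V^*=hd$ and $C^*=d+4h^2$, while $W\le4h$. Let $d\to\infty$. □

### B PROOF OF THEOREM 4

**Step 1: Estimates.** Consider the partial theta function $T(z)=\sum_{j\ge0}\rho^{j(j+1)/2}z^j$, and put $\epsilon=(1-\rho)/2$. Since $\prod_j(1-\rho^jt)\ge1-t/(1-\rho)$,

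$$\Phi_\kappa(t)\le2\,T(\kappa t)\qquad(0\le t\le\epsilon). \tag{4}$$

With $y=\ln z$, completing the square gives

$$zT(z)=e^{(y+L/2)^2/(2L)}\sum_{j\ge0}e^{-L(j+1/2-y/L)^2/2}.$$

For $y\ge0$, the last sum lies between two positive constants that depend only on $\rho$. Therefore

$$\ln\big(zT(z)\big)=\ln\kappa+O(\ln\ln\kappa)\quad\Longrightarrow\quad z=(1+o(1))\,\kappa\,\ell(\kappa). \tag{5}$$

**Step 2: A lower bound on $\lambda$.** Choose $z$ with $zT(z)=\kappa/2$. By (5), $z/\kappa\le\epsilon$ for large $\kappa$. By (4), $A(z/\kappa)\le2(z/\kappa)T(z)=1$. Hence $\lambda\ge z/\kappa=(1+o(1))\ell(\kappa)$.

**Step 3: Arbitrary goals and free seeds.** Choose $z$ with $zT(z)=h/2$, and put $t_i=\min\{\epsilon,zd_i/n\}$. We may assume $x_i^*\le d_i$, and we ignore merchants with $v_i=0$.

Write $s_i=s_i(t_iv_i)$. Apply Lemma 4 with $\kappa=n/d_i$, and then (4). Conditionally on $i$'s type,

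$$v_i\,\mathbb E[\min\{d_i,s_i\}]\le2T(z)\,u_i=(h/z)\,u_i .$$

By (1) and Lemma 2 with $K\equiv0$, we have $t_iv_i(n-s_i)\le k_i(n)\le P$. Also $x_i^*\le\min\{d_i,s_i\}+x_i^*(1-s_i/n)$. Therefore

$$v_ix_i^*\ \le\ v_i\min\{d_i,s_i\}+\frac{Px_i^*}{nt_i}\ \le\ v_i\min\{d_i,s_i\}+P\Big(\frac{x_i^*}{n\epsilon}+\frac1z\Big).$$

Summing and taking expectations gives $V^*\le(h/z+1/\epsilon)W$. By (5), the price of anarchy is at most $(1+o(1))/\ell(h)$.

**Step 4: A log-concave substitute for $T$.** Put $r_j=\min_{1\le l\le j}l\rho^l$ and

$$\Psi(z)=\sum_{j\ge0}\frac{r_1\cdots r_j}{j!}\,z^j .$$

Since $r_j/j\le\rho^j$, comparing coefficients gives

$$\Psi(z)\le1+\rho z\,\Psi(\rho z). \tag{6}$$

For all large $j$ we have $r_j=j\rho^j$. Hence $c_\rho T\le\Psi\le T$ for some constant $c_\rho>0$.

For $z>0$, let $J$ be a random index with probabilities proportional to the terms of $\Psi(z)$. Then $\Psi'/\Psi=\mathbb E[r_{J+1}]$. Its derivative in $\ln z$ is $\mathrm{Cov}(J,r_{J+1})$, which is nonpositive because $r_j$ is nonincreasing. So $\Psi$ is log-concave. Moreover, $z\Psi'(z)/\Psi(z)=\mathbb E[J]\to\infty$ as $z\to\infty$, because all coefficients are positive.

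**Step 5: An equilibrium with independent types.** Take any network with free seeds, so that $K\equiv0$ on $[0,n]$. Let $\kappa=h-2$. Choose $z$ with $z\Psi(z)=\kappa\ln\kappa$, and put

$$\tau=\frac z{\kappa-1},\qquad F(b)=\frac{\Psi\big((\kappa-1)\min\{b,\tau\}\big)}{\Psi(z)},\qquad F_1=\sqrt F .$$

On $(0,\tau]$, define $\theta(b)=b+F_1(b)/F_1'(b)$, using the left derivative at $\tau$. By log-concavity, $\theta$ is positive and strictly increasing. Set $\theta(0)=0$.

There are $\kappa$ small merchants of type $(1,n/\kappa)$, each proposing $(0,n/\kappa)$. Two large merchants have goal $n$. Independently, each draws $b$ from $F_1$, has value $\theta(b)$, and proposes $(b,n)$. This is a pure strategy, since the value determines $b$. If both draw $0$, the host serves all small merchants.

A small merchant faces $k(y)=Qy$, where the larger bid $Q$ has distribution $F$. By (6), $\psi\le F(0)$ on $[0,\tau]$, and $\psi$ decreases afterwards. By Lemma 3, it has no profitable deviation.

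A large merchant of value $\theta$ that proposes $(p,I)$, with $p>0$ and $I\le n$, earns

$$I(\theta-p)F_1(p)+(n-I)(\theta-\rho p)F_1(\rho p).$$

At price $0$ it earns at most $n\theta F_1(0)$. So it never earns more than $n\max_{q\ge0}(\theta-q)F_1(q)$.

For $\theta=\theta(b)$, the function being maximized has derivative $F_1'(q)\big(\theta(b)-\theta(q)\big)$ on $(0,\tau)$ and decreases beyond $\tau$. Its maximum is therefore at $q=b$, which the prescribed proposal attains. The profile is an equilibrium.

Serving the small merchants yields value $n$, whereas $W\le n\big(F(0)+\theta(\tau)\big)$. By (5) and Step 4,

$$\tau=(1+o(1))\ell(\kappa),\qquad F(0)=\frac z{\kappa\ln\kappa}=o(\tau),\qquad \theta(\tau)=\tau\Big(1+\frac{2\Psi(z)}{z\Psi'(z)}\Big)=(1+o(1))\tau .$$

Thus $W\le(1+o(1))\ell(\kappa)\,n$. Since $\ell(h-2)/\ell(h)\to1$, this and Step 3 prove part 2.

The instance has overshoot $\kappa$, so Theorem 2 gives $\lambda n\le W$. Together with Step 2, this proves part 1. □

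### C PROOF OF THEOREM 6

In both variants payments are concave and piecewise linear, so the properties of $k_i$ and Lemma 2 still hold. Each type has a proposal whose payment curve $R$ satisfies $V_i\le R\le MV_i$:

- In the first variant, $(v_i,d_i)$ gives the factor $1+\rho(\chi-1)$, and $(v_i/\rho,d_i/\chi)$ gives the factor $1/\rho$.
- In the second variant, $(v_i,d_i)$ gives the factor $\rho/\nu$.

Let the merchant multiply this proposal's price by $t<1/M$, and receive $x_t$. Its utility is at least $(1/M-t)R(x_t)$. Conditionally on its type,

$$\mathbb E[R(x_t)]\le\frac{u_i}{1/M-t}.$$

The convex function $g(t)=\max_y\big(tR(y)-k_i(y)\big)$ has $g(0)=0$, and $R(x_t)$ is a subgradient at $t$. Integrate up to $\tau=(1-1/e)/M$, for which $\int_0^\tau dt/(1/M-t)=1$. This gives

$$u_i\ge\mathbb E[g(\tau)]\ge\mathbb E\big[\tau V_i(x_i^*)-k_i(x_i^*)\big].$$

Summing and applying Lemma 2 proves the guarantee.

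For the last claim, let $\alpha>\nu/\rho$. Choose $q_0>\nu$ and $q_1$ with $q_0/\rho<q_1<\min\{1,\alpha\}$. Take one merchant of type $(1,d)$ and $n$ isolated users. Their common cost is $q_0$ with probability $\delta$, and $q_1$ otherwise.

The host never delivers at an average price below its cost, so the merchant's utility is always at most $d$. A proposal that obtains anything at cost $q_1$ has $p\ge q_1$, and hence $\rho p>q_0$. At cost $q_0$ it then receives all $n$ users and earns at most $d-(\rho q_1-\nu)n$. For large $n$, its expected utility is negative.

Every other proposal earns at most $\delta(1-q_0)d$. The proposal $(q_0,d)$ attains this when the host fills thresholds on ties, so it is an equilibrium. Its welfare is at most $\delta d$. Always delivering $d$ gives $V^*=d$ and $C^*\le q_1d$. Choosing $\delta<\alpha-q_1$ yields $W<\alpha V^*-C^*$. □
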